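# The Best Test Error at Each Depth on Critical Mazes, and the Cost of Neglect

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Maze-testing problem of Ringel and de Bem, a convolutional network must decide whether two points of an $L\times L$ critical percolation maze are connected. We ask how well a network can do when it is too shallow to search the maze, and how much it loses by neglecting the starting-point. We answer both questions up to constant factors, over all widths and all weights, in terms of the one-arm probability $\pi$. On a label-balanced dataset the best error at depth $n$ is of order $\pi(n)^2$, so constant depth achieves any fixed accuracy however large the maze. Neglecting the starting-point costs exactly a square root, down to an explicit floor that vanishes as $L$ grows. On the unbalanced dataset the best normalized error falls short of the trivial value $1$ by only about $(n\pi(n)/L\pi(L))^2$, so linear depth is necessary. The main step shows that a network accepts solvable mazes at nearly the same rate after all cells far from the two end-points have been redrawn.

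## 1 Introduction

Connectivity tasks are a common test of whether deep networks can combine information over long distances (Linsley et al., 2018; Schwarzschild et al., 2021). Their results are hard to interpret, since a network may score well through a shortcut (Geirhos et al., 2020). For instance, Bayo et al. (2023) found that a network trained to detect spanning percolation clusters relied on the density of occupied cells instead.

Ringel and de Bem (2018) proposed a setting in which such matters can be studied analytically. In Maze-testing, a convolutional network with a logistic readout decides whether a random starting-point is connected to the center of a critical maze. They gave weights that execute breadth-first search (BFS), and estimated that these need a depth superlinear in $L$. They also saw training stall in *neglect minima*, which ignore the starting-point. One of these lowered the error from 50% to 44% using only the cells near the center. They argued that a successful network must carry information over distances of order $L$.

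Here we ask how far such shortcuts can go. What is the smallest error that any network of depth $n$ can achieve, with or without the starting-point? The answer depends strongly on how error is measured. For their normalized error, depth of order $L$ is indeed necessary. On a balanced dataset, the depth needed for a given accuracy does not depend on $L$, and even neglecting networks can have error tending to zero. In each case we show that a simple test near the two end-points is optimal up to a constant. Although the readout sees features from the whole maze, it cannot do substantially better.

Networks of this kind are diameter-limited perceptrons, which cannot decide connectedness on all inputs (Minsky and Papert, 1969). That theorem gives no useful bound on the error rate for random mazes. The closest average-case result is that percolation crossings are asymptotically uncorrelated with weighted majorities of the cells (Benjamini et al., 1999). Its two ingredients were later made quantitative. One is the noise stability of threshold functions (Peres, 2004; Blais et al., 2010; Kane, 2014). The other is the noise sensitivity of crossings (Schramm and Steif, 2010; Garban et al., 2010).

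We use both ingredients, but the covariance bounds they give do not determine the errors in question. Solvability is a rare event, and shallow networks do predict it. We therefore remove the conditioning on solvability one scale at a time, using a two-point version of the martingale of Hammond et al. (2015). At each scale we locate a thin shell that the network almost ignores, and use it to isolate the cells already conditioned on.

Sec. 2 defines the problem. Sec. 3 defines the networks and states the main theorem. Sec. 4 constructs the optimal classifiers, and Sec. 5 proves that they cannot be improved. Two lemmas adapted from the literature are proved in the Appendix.

## 2 Maze-testing

Let $\Lambda\subset\mathbb Z^2$ be an $L\times L$ box with central cell $0$. Write $|x|$ for the maximum norm, $B(x,r)=\{y:|y-x|\le r\}$, and $Q_x=x+\{0,1\}^2$.

A maze $I$ colors the cells of $\Lambda$ black independently, with the critical probability of site percolation. The starting-point $s$ is independent of $I$ and uniform among cells with $Q_s\subset\Lambda$. The network receives $I$ and the hot-spot image $H_0=1_{Q_s}$. The label is $Y=1$ (Solvable) if a nearest-neighbor path of black cells in $\Lambda$ joins $Q_s$ to $Q_0$, and $Y=0$ otherwise. We write $P_s,E_s$ when $s$ is fixed, and set $\tau_s=P_s(Y=1)$ and $q=P(Y=1)$.

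Since $q\to0$, Ringel and de Bem suggest either normalizing the error or selecting a subset with balanced labels. For a classifier $g\in\{0,1\}$, put $\mathrm{FN}=P(g=0\mid Y=1)$ and $\mathrm{FP}=P(g=1\mid Y=0)$. The two errors are
$$
\mathrm{err}(g)=\frac{P(g\ne Y)}{q},\qquad \mathrm{bal}(g)=\frac{\mathrm{FN}+\mathrm{FP}}2 .
$$
Always answering Unsolvable gives $\mathrm{err}=1$ and $\mathrm{bal}=1/2$. For a real-valued score $S$, the negative log-likelihood on the balanced dataset is
$$
\mathrm{cost}(S)=\tfrac12E[\log(1+e^{-S})\mid Y=1]+\tfrac12E[\log(1+e^{S})\mid Y=0].
$$

A *crossing from $r$ to $R$ around $x$* is a black path in $\{y:r\le|y-x|\le R\}$ joining the inner and outer boundaries. Its probability in $\mathbb Z^2$ is $\pi(r,R)$. Let $A(x,R)$ be the event that a black path in $\Lambda$ joins $Q_x$ to a cell at distance $R$ from $x$. We call such a path an *arm*. The probability of an arm in the whole plane is $\pi(R)$, with $\pi(0)=1$.

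Throughout, $c$ and $C$ are positive absolute constants, $\asymp$ denotes equality up to such constants, and $L$ is large. We use the following standard consequences of Russo–Seymour–Welsh theory (van den Berg and Kesten, 1985; Kesten, 1987; Nolin, 2008).

**(P1)** There is $a\in(0,1/2]$ such that, for $1\le r\le R$,
$$
c(r/R)^{1/2}\le\pi(r,R)\le C(r/R)^a,\qquad \pi(r,2r)\le1-c,\qquad \pi(R)\asymp\pi(r)\pi(r,R).
$$

**(P2)** We have $\tau_s\le C\pi(|s|)^2$. If $B(0,2|s|+1)\subset\Lambda$, then $Q_s$ and $Q_0$ are joined inside that box with probability at least $c\pi(|s|)^2$.

We also use the BK inequality: two increasing events occur on disjoint sets of cells with probability at most the product of their probabilities.

By (P1), $\pi(k)^2\le C\pi(R)^2R/k$ for $1\le k\le R$. Summing and applying (P2) gives
$$
\sum_{|x|\le R}\pi(|x|)^2\asymp R^2\pi(R)^2,\qquad q\asymp\pi(L)^2. \tag{1}
$$
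Finally, let $\ell$ be the least positive integer with $\ell^2\pi(\ell)\ge L^2\pi(L)^2$. This is the radius at which a cluster's typical size matches the expected size of the central cluster. By (P1),
$$
\ell^2\pi(\ell)\asymp L^2\pi(L)^2,\qquad \ell\to\infty,\qquad \ell/L\to0. \tag{2}
$$

## 3 The architecture

A score has *range $n$* if
$$
S=\sum_{x\in\Lambda}\phi_x,
$$
where each $\phi_x$ is an arbitrary real function of $I$ and $H_0$ restricted to the window $B(x,n)$. The associated range-$n$ classifier is $g=1\{S\ge0\}$. It is *neglecting* if it does not depend on $H_0$.

The network of Ringel and de Bem with $n$ layers has range $n$. So does every network with $n$ layers of $3\times3$ convolutions and a logistic readout, whatever its channels, activations, skip connections and weights. Conversely, the classifiers of Sec. 4 use a few translation-invariant Boolean features. A wide network computes these with $n$ convolutional layers, which copy each window into channels, and a bounded number of pointwise layers. We therefore use range as our measure of depth.

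Let $\mathrm{err}_n$, $\mathrm{bal}_n$ and $\mathrm{cost}_n$ be the infima over range $n$. Let $\mathrm{bal}_n^{\rm neg}$ be the infimum over neglecting range-$n$ classifiers.

**Theorem 1.** *There is $c_0>0$ such that, uniformly for $1\le n\le c_0L$,*
$$
1-\mathrm{err}_n\asymp\left(\frac{n\,\pi(n)}{L\,\pi(L)}\right)^2, \tag{3}
$$
$$
\mathrm{bal}_n\asymp\pi(n)^2,\qquad \mathrm{cost}_n\asymp\pi(n)^2\log(n+1). \tag{4}
$$
*Moreover, uniformly for all $n\ge1$,*
$$
\mathrm{bal}_n^{\rm neg}\asymp\pi(\min(n,\ell)). \tag{5}
$$

The right side of Eq. (3) is at most $Cn/L$. Any fixed improvement on the trivial normalized error thus requires linear depth.

The theorem does not assume critical exponents. The one-arm exponent is expected to be $5/48$ on the square lattice. It is known to be $5/48$ on the triangular lattice (Lawler et al., 2002), where our proofs also apply. With this value the laws read as follows, up to $o(1)$ in the exponents.

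| Quantity | Optimal order |
|---|---|
| Improvement in normalized error | $(n/L)^{43/24}$ |
| Balanced error | $n^{-5/24}$ |
| Balanced error with neglect, $n\le \ell= L^{86/91}$ | $n^{-5/48}$ |
| Balanced error with neglect, $n\ge\ell$ | $L^{-215/2184}$ |

## 4 Optimal shallow solutions: the arm tests

We first show that the orders in Theorem 1 are attained.

**Case A: normalized error.** Accept when a black path inside $B(0,n)$ joins $Q_s$ to $Q_0$. There are no false positives, so $1-\mathrm{err}$ is the fraction of solvable samples accepted. By (P2) and Eq. (1), this fraction is at least $c\,n^2\pi(n)^2/(L^2\pi(L)^2)$.

**Case B: balanced error and cost.** For $n<3$ a constant score suffices. Otherwise let $m=\lfloor n/3\rfloor$, and let $\mathcal E$ be the event that $Q_s$ and $Q_0$ are joined inside $B(0,3m)$. Accept when
$$
\Sigma=2\cdot1_{\mathcal E}+1_{A(0,m)}+1_{A(s,m)}\ge2 .
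$$
This has range $n$, since the last term equals $\sum_x1\{s=x\}1_{A(x,m)}$ and the event $s=x$ can be read from $H_0$ on $Q_x$.

Every solvable sample is accepted. Indeed, if $\mathcal E$ fails, the solving path leaves $B(0,3m)$ and gives an arm at $0$. If $|s|\le2m$, the same excursion gives an arm at $s$. If $|s|>2m$, the path gives an arm at $s$ by reaching $Q_0$.

An accepted unsolvable sample has both arms, and they are disjoint. The BK inequality gives $\mathrm{FP}\le\pi(m)^2/(1-q)\le C\pi(n)^2$.

For the cost, let $\theta=\log(1/\pi(n))$, which is $\asymp\log(n+1)$ by (P1). Take $S=4\theta(\Sigma-3/2)$. A correctly classified sample has loss at most $e^{-2\theta}=\pi(n)^2$. A false positive has $\Sigma=2$ and loss at most $2\theta+1$. Hence $\mathrm{cost}(S)\le C\pi(n)^2\theta$.

**Case C: neglect.** Let $m=\min(n,\ell)$ and accept when $A(0,m)$ occurs. Then $\mathrm{FP}\le C\pi(m)$. A rejected solvable sample has $|s|\le m$, so Eq. (1) gives
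$$
\mathrm{FN}\le C\,\frac{m^2\pi(m)^2}{L^2\pi(L)^2}\le C\pi(m).
$$
The last step uses $m^2\pi(m)\le C\ell^2\pi(\ell)$ and Eq. (2).

Success at constant depth does not require a wide network. In the limit of large weights, the one-channel BFS network of Ringel and de Bem marks the black cells reachable from the hot-spot in $n$ steps. Change only its readout, so that it accepts when at least $n$ cells are marked. Every solvable sample with $|s|>n+1$ is then accepted. Acceptance also forces a black path from $B(s,2)$ to distance at least $(\sqrt n-1)/2$. The balanced error of this network is therefore at most $C\pi(\lceil\sqrt n\,\rceil)+o(1)$ as $L\to\infty$.

## 5 Limits on the error of every shallow network

### 5.1 Stability of the network and sensitivity of the maze

In this subsection $s$ is fixed and the cells are independent, but any set of them may be frozen to given colors. For a set of cells $W$, let $I^W$ be the maze with the unfrozen cells of $W$ redrawn.

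Tile the plane by $2n\times2n$ *blocks*. Let $I^\varepsilon$ be the maze in which each block is independently redrawn with probability $\varepsilon$, and put $T_\varepsilon f(I)=E[f(I^\varepsilon)\mid I]$. The function $\Phi(\mu)=\mu\sqrt{2\log(1/\mu)}$ is concave on $[0,1]$ and bounded by $1$.

**Lemma 1.** *Let $g$ have range $n$ and mean $\mu$.*

*(i) If $W_1,\dots,W_m$ are disjoint and no window $B(x,n)$ meets two of them, then*
$$\sum_iP\big(g(I)\ne g(I^{W_i})\big)\le2\sqrt m\,\Phi(\mu).$$

*(ii) If $1/\varepsilon$ is an integer, then $P\big(g(I)\ne g(I^\varepsilon)\big)\le8\sqrt\varepsilon\,\Phi(\mu)$.*

Consider a randomized algorithm that queries blocks one at a time and outputs a number in $[0,1]$. Its *revealment* is the largest probability with which any given block is queried. This probability is over both the maze and the algorithm's own randomness.

**Lemma 2.** *Let $f(I)$ be the expected output, given $I$, of an algorithm with revealment at most $\delta\le 1$. Then $\operatorname{Var}(T_\varepsilon f)\le\delta/\varepsilon^2$. Moreover, $|\operatorname{Cov}(f,g)|\le10\,\delta^{1/6}$ for every range-$n$ classifier $g$.*

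### 5.2 The network cannot check the middle of the maze

Fix $s$ and let $r=|s|$. Define
$$
d(y)=\min(|y|,|y-s|),\qquad D_R=\{y:d(y)\le R\},\qquad \mathcal A_R=A(0,R)\cap A(s,R).
$$
Let $\mathcal F_R$ be generated by the cells of $D_R$, and put
$$
M_R=\frac{P_s(Y=1\mid\mathcal F_R)}{\tau_s},\qquad M_\infty=\frac{Y}{\tau_s}.
$$
Then $M_R$ is the density of a maze obtained by drawing a solvable maze and redrawing every cell outside $D_R$. When $R\ll r$ such a maze is rarely solvable. The key result is that the network hardly notices the change.

**Theorem 2.** *Let $g$ have range $n$, let $r\le L/5$, and let $n\le R\le r/9$. With $\gamma=a/12$,*
$$
\big|P_s(g=1\mid Y=1)-E_s[gM_R]\big|\le C(n/R)^\gamma. \tag{6}
$$
*Furthermore, $M_R\le C\pi(R)^{-2}1_{\mathcal A_R}$.*

*Proof.* We drop the subscript $s$. Call $R$ *terminal* if $6R\ge\lfloor r/3\rfloor$. Call $R'$ *admissible for $R$* if $2R\le R'\le4R$, or if $R$ is terminal and $R'=\infty$.

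**Bounding the densities.** If $R$ is not terminal, let $G$ be the event that there are crossings from $6R$ to $\lfloor r/3\rfloor$ around both $0$ and $s$. The two annuli are disjoint, and their cells have $d\ge6R$. If $R$ is terminal, let $G$ be the sure event.

In both cases $Y=1$ implies $\mathcal A_R\cap G$. Also, $G$ is independent of $\mathcal F_{R'}$ when $R'=R$ or $R'$ is admissible. For these $R'$, (P1) and (P2) give
$$
M_{R'}\le\frac{P(G)}{\tau}1_{\mathcal A_R},\qquad \frac{P(G)}\tau\le\frac{C}{\pi(R)^2},\qquad P(\mathcal A_R)=\pi(R)^2. \tag{7}
$$
This proves the last assertion of the theorem.

We claim that if $R/n$ exceeds a large constant, there is a radius $\rho$ such that
$$
\big|E[g(M_{R'}-M_\rho)]\big|\le C(n/R)^\gamma\quad\text{for every admissible }R'. \tag{8}
$$

**Finding a shell that the network ignores.** Let $w=\lceil2\sqrt{nR}\,\rceil$ and $m=\lfloor R/(2w)\rfloor\asymp\sqrt{R/n}$. Consider the shells
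$$
W_i=\{y:R+2iw<d(y)\le R+(2i+1)w\},\qquad 0\le i<m .
$$
They lie in $D_{2R}\setminus D_R$. Since $d$ is 1-Lipschitz and $w\ge2n$, no window meets two of them.

Freeze $D_R$, apply Lemma 1(i), and average over the frozen cells conditionally on $\mathcal A_R$. Some shell $W=\{\rho<d\le\rho+w\}$ then satisfies
$$
P\big(g(I)\ne g(I^W)\mid\mathcal A_R\big)\le2/\sqrt m .
$$
Write $M=M_{R'}$, and let a bar denote averaging over the cells of $W$. This averaging is self-adjoint, so Eq. (7) gives
$$
\big|E[g(M-\bar M)]\big|=\big|E[(g-\bar g)M]\big|\le C\,E\big[|g-\bar g|\,\big|\,\mathcal A_R\big]\le C(n/R)^{1/4}. \tag{9}
$$

**Exploring beyond the shell.** Since $E[\bar M\mid\mathcal F_\rho]=M_\rho$,
$$
E[g(\bar M-M_\rho)]=E\big[\operatorname{Cov}(g,\bar M\mid\mathcal F_\rho)\big].
$$
Freeze $D_\rho$ and let $U=(\Lambda\cap D_{R'})\setminus(D_\rho\cup W)$. Then $\bar M=f\,P(G)/\tau$, where $f$ is the conditional probability that $Y=1$ given $G$ and the cells of $D_\rho\cup U$.

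The function $f$ is the expected output of the following algorithm.

1. Draw a private copy of all cells outside $D_\rho\cup U$, conditioned on $G$.
2. Form a hybrid maze from this copy, the frozen cells, and the true cells of $U$.
3. Explore the black clusters meeting $Q_0$, querying a block whenever one of its cells in $U$ is needed.
4. Output the label of the hybrid maze.

Only blocks meeting $U$ are queried. Fix such a block and a cell $y\in U$ in it. If the block is queried, a black path in the hybrid maze joins $B(y,2n)$ to $Q_0$. Since $d(y)>\rho+w$, this path contains a crossing from $2n$ to $w$ around $y$.

The box $B(y,w)$ avoids $D_\rho$. If $R$ is not terminal, its cells have $d\le4R+w<6R$, so the conditioning on $G$ does not affect them. In every case its cells in $\Lambda$ are independent and critical in the hybrid maze. The revealment is therefore at most
$$
\pi(2n,w)\le C(n/R)^{a/2},
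$$
whatever the frozen colors are.

Off $\mathcal A_R$ we have $f=0$. Lemma 2 and Eq. (7) now give
$$
\big|E[g(\bar M-M_\rho)]\big|\le C(n/R)^{a/12}\,\frac{P(G)}{\tau}\,P(\mathcal A_R)\le C(n/R)^\gamma .
$$
Together with Eq. (9), this proves Eq. (8).

**Summing over scales.** Both terms in Eq. (6) lie in $[0,1]$, so we may assume that $R/n$ is large. Let $R_j=2^j\lfloor R/2\rfloor$, and let $R_J$ be the first terminal member of this sequence. Then $R_J\le r/9$.

By Eq. (8), any two radii admissible for $R_j$ give values of $E[gM_{R'}]$ that differ by at most $C(n/R_j)^\gamma$. The radius $R$ is admissible for $R_0$. The radius $4R_j$ is admissible for both $R_j$ and $R_{j+1}$. Finally, $\infty$ is admissible for $R_J$. Summing the geometric series gives Eq. (6). ∎

### 5.3 Error and cost on the balanced dataset

We show that every range-$n$ classifier with $n\le c_0L$ satisfies
$$
\mathrm{FN}\ge c\qquad\text{or}\qquad\mathrm{FP}\ge c\,\pi(n)^2. \tag{10}
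$$

Let $R=Kn$, where the integer constant $K$ makes the right side of Eq. (6) at most $1/4$. Take $c_0\le1/(90K)$. Theorem 2 then applies to every $s$ in
$$
\mathcal B=\{s:L/10\le|s|\le L/5\}.
$$
This set contains a positive fraction of all starting-points, and $\tau_s\asymp q$ on it.

If the average of $P_s(g=1\mid Y=1)$ over $\mathcal B$ is below $1/2$, then $\mathrm{FN}\ge c$. Otherwise the average of $E_s[gM_R]$ is at least $1/4$. The bound on $M_R$ in Theorem 2 then gives
$$
\frac1{|\mathcal B|}\sum_{s\in\mathcal B}E_s\big[g\,1_{A(0,R)\cap A(s,R)}\big]\ge c\,\pi(R)^2 . \tag{11}
$$
Thus $P(g=1)\ge c\pi(n)^2$, with $c$ independent of $c_0$. By (P1) and Eq. (1), $q\le Cc_0^{2a}\pi(n)^2$. For small $c_0$, the inequality $\mathrm{FP}\ge P(g=1)-q$ proves Eq. (10). Hence $\mathrm{bal}_n\ge c\pi(n)^2$.

For the cost, apply Eq. (10) to the classifier $1\{S\ge\theta\}$, with $\theta=\log(1/\pi(n))$. In the first alternative the cost is at least $c\log(1+\pi(n))$, which is at least $c\pi(n)^2\theta$. In the second it is at least $c\pi(n)^2\theta$ directly. Together with Case B, this proves Eq. (4).

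### 5.4 Error of a network that neglects the starting-point

A neglecting network must use the same decision for every starting-point. A second-moment estimate shows that this forces more false positives.

Let $\rho\le L/5$, let $1\le R\le\rho/5$, and define
$$
\mathcal S=\{s:\rho/2\le|s|\le\rho\},\qquad V=\frac1{|\mathcal S|}\sum_{s\in\mathcal S}1_{A(0,R)\cap A(s,R)} .
$$
The event $A(0,R)$ is independent of the events $A(s,R)$, $s\in\mathcal S$. Placing disjoint boxes around $s$ and $s'$ gives
$$
P\big(A(s,R)\cap A(s',R)\big)\le C\pi(\min(R,|s-s'|))^2 .
$$
By Eq. (1),
$$
E[V^2]\le C\pi(R)\big(\pi(R)^2+R^2\pi(R)^2/\rho^2\big)\le C\pi(R)^3 .
$$
The Cauchy–Schwarz inequality now shows that, for every neglecting classifier,
$$
E[gV]\ge c\,\pi(R)^2\quad\Longrightarrow\quad P(g=1)\ge c'\pi(R). \tag{12}
$$
In that case $\mathrm{FP}\ge c'\pi(R)-q\ge c''\pi(R)$, because $q\le C\pi(L)\pi(R)$ and $\pi(L)\to0$.

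**The limit set by depth.** Suppose $n\le c_0L$, and take $\rho=L/5$ and $R=Kn$. By Sec. 5.3, either $\mathrm{FN}\ge c$ or Eq. (11) holds. For a neglecting classifier, Eq. (11) is exactly the hypothesis of Eq. (12). Hence $\mathrm{bal}(g)\ge c\pi(n)$.

**The limit set by information.** Now let $g$ be any function of the maze alone. Take $\rho=\ell$ and $R=\lfloor\ell/5\rfloor$. For $s\in\mathcal S$ we have $\tau_s\asymp\pi(\ell)^2$, and $Y=1$ implies $A(0,R)\cap A(s,R)$.

If $g$ rejects at least half of the solvable mass with $s\in\mathcal S$, then Eq. (2) gives
$$
\mathrm{FN}\ge c\,\frac{\ell^2\pi(\ell)^2}{L^2\pi(L)^2}\ge c\,\pi(\ell).
$$
Otherwise $E[gV]\ge c\pi(\ell)^2$, and Eq. (12) gives $\mathrm{FP}\ge c\pi(\ell)$.

Since $\ell\le c_0L$ for large $L$, the two limits together cover all $n$. With Case C, they prove Eq. (5).

### 5.5 Normalized error on the original dataset

We have $1-\mathrm{err}(g)=E[g(2Y-1)]/q$. Put $\Gamma_s=E_s[g(2Y-1)]$, so that $\Gamma_s\le\tau_s$. We show that there is a constant $t_0$ such that
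$$
\Gamma_s\le\pi(n)^2\,t^{-3}\qquad\text{whenever } t=|s|/n\ge t_0 . \tag{13}
$$
Using Eq. (1) for the remaining starting-points, this gives $\sum_s\Gamma_s\le Cn^2\pi(n)^2$. With Case A, Eq. (3) follows.

To prove Eq. (13), freeze the cells of $D_n$. Off $\mathcal A_n$ the label is $0$, so the contribution to $\Gamma_s$ is nonpositive. Also $P(\mathcal A_n)\le\pi(n)^2$. It therefore suffices to prove $E[g(2Y-1)]\le t^{-3}$ for every frozen configuration. This is immediate if $\mu=E[g]\le t^{-3}$. Assume $\mu>t^{-3}$. We will show that $E[gY]\le\mu/2$.

**Independent obstacles.** Let $R_j=4^j\lceil n\sqrt t\,\rceil$, for those $j\ge0$ with $R_j\le|s|/8$. There are $J\ge c\log t$ such indices. Let $f_j$ indicate a crossing from $R_j$ to $2R_j$ around $0$. These annuli lie in $\Lambda$, avoid $D_n$, and meet disjoint sets of blocks. We have
$$
Y\le F=\prod_jf_j,\qquad E[f_j]\le1-2c_1,
$$
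for a constant $c_1>0$.

Following Schramm and Steif (2010), compute $f_j$ by choosing $\rho$ uniformly in $\{R_j,\dots,2R_j\}$ and exploring the black clusters of the annulus that meet $\{|y|=\rho\}$.

Let $w=\lceil2\sqrt{nR_j}\,\rceil$, and fix a cell $y$ in a given block. The probability that $\big||y|-\rho\big|\le w$ is at most $Cw/R_j$. Otherwise, querying the block requires a crossing from $2n$ to $w$ around $y$, made of unfrozen cells. The revealment is thus at most $C(n/R_j)^{a/2}\le Ct^{-a/4}$.

**Noise destroys the crossings.** Let $\varepsilon=1/\lceil\log^2t\rceil$. For large $t$, Lemma 2 and Chebyshev's inequality give
$$
P(T_\varepsilon f_j>1-c_1)\le t^{-a/5}.
$$
The variables $T_\varepsilon f_j$ are independent, and their product is $T_\varepsilon F$. If this product exceeds $1/4$, then all but at most $k_0$ factors exceed $1-c_1$, where $k_0$ is a constant. Hence, for large $t$,
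$$
P(T_\varepsilon F>1/4)\le2^J\,t^{-a(J-k_0)/5}\le t^{-4}.
$$

**Noise preserves acceptance.** The mazes $I$ and $I^\varepsilon$ have the same law. By Lemma 1(ii) and $\mu>t^{-3}$,
$$
\begin{aligned}
E[gY]\le E[g(I^\varepsilon)F(I^\varepsilon)]
&\le E[g\,T_\varepsilon F]+P\big(g(I)\ne g(I^\varepsilon)\big)\\
&\le\frac\mu4+t^{-4}+8\mu\sqrt{6\varepsilon\log t}.
\end{aligned}
$$
This is at most $\mu/2$ once $t_0$ is large. This proves Eq. (13) and completes the proof of Theorem 1. ∎

## 6 Conclusions

We determined the best error at each depth in Maze-testing, up to constant factors. On the original dataset, a shallow network gains no more than a constant times what it would gain by solving the mazes whose starting-point lies within its receptive field. On the balanced dataset, it can do essentially no better than check for an arm at each end-point. Neglect removes one of these two checks, which explains the square root.

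In particular, low balanced error is not evidence that a network has learned to search. Theorem 2 suggests a direct test: redraw the cells far from both end-points of solvable mazes and compare acceptance rates. A network that searches will reject most of the new mazes, while a shallow one will barely change its rate.

Two questions remain open. We do not know whether one channel with shared weights attains the optimal orders in Theorem 1. Our lower bounds also assume a strictly finite range. They do not directly cover networks of depth $L$ whose dependence on distant cells is small but nonzero, such as the trained neglect minima of Ringel and de Bem.

## Appendix A. Noise stability of range-$n$ classifiers

We prove Lemma 1. The random partition is due to Peres (2004), and the dependence on $\mu$ follows Kane (2014, Lemma 6). A coloring of the blocks handles the overlapping windows.

**Part (i).** Let $I'$ be an independent copy of $I$. For $z\in\{\pm1\}^m$, let $I(z)$ agree with $I'$ on the sets $W_i$ with $z_i=-1$, and with $I$ elsewhere. Each feature depends on at most one $z_i$. Thus, given $I$ and $I'$,
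$$
h(z)=g(I(z))=1\Big\{b_0+\sum_ib_iz_i\ge0\Big\}
$$
for some real numbers $b_i$.

Let $z$ be uniform, and let $z^i$ be $z$ with coordinate $i$ flipped. The pair $(I(z),I(z^i))$ has the law of $(I,I^{W_i})$. Put $\nu=E_z[h]$ and $Z=\sum_i\operatorname{sgn}(b_i)z_i$. Since $h$ is monotone in each coordinate,
$$
\sum_iP_z\big(h(z)\ne h(z^i)\big)=2E_z[hZ].
$$
For $\nu>0$ and $u>0$, Jensen's inequality gives
$$
\exp\big(uE_z[Z\mid h=1]\big)\le\frac{E_z[e^{uZ}]}{\nu}\le\frac{e^{mu^2/2}}{\nu}.
$$
Optimizing over $u$ yields $E_z[hZ]\le\sqrt m\,\Phi(\nu)$, which is trivial when $\nu=0$. Now average over $I$ and $I'$, using $E[\nu]=\mu$ and the concavity of $\Phi$.

**Part (ii).** Color the blocks with four colors according to the parities of their two coordinates. A window has side $2n+1$, so it meets at most one block of each color.

Assign the blocks of one color independently and uniformly to $m=1/\varepsilon$ classes. Redrawing a uniformly chosen class is the same as redrawing each block of that color independently with probability $\varepsilon$. By part (i), this changes $g$ with probability at most $2\sqrt\varepsilon\,\Phi(\mu)$.

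Treat the four colors in succession. Each intermediate maze has the law of $I$, so a union bound finishes the proof. ∎

## Appendix B. Revealment and noise sensitivity for blocks

We prove Lemma 2 by the argument of Schramm and Steif (2010), written for independent blocks and a randomized output.

Let $f=\sum_Xf_X$ be the Efron–Stein decomposition over sets $X$ of blocks. Thus $f_X$ depends only on the blocks in $X$ and has mean zero in each of them. Fix $k\ge1$ and let $h=\sum_{|X|=k}f_X$.

Let $\mathcal T$ record the algorithm's own randomness, the set $\mathcal J$ of queried blocks, and their contents. Given $\mathcal T$, the unqueried blocks keep their product law. Under this law, the terms $f_X$ with $|X|=k$ and $X\cap\mathcal J=\emptyset$ are mutually orthogonal. They are also orthogonal to the other terms of $h$, each of which depends on fewer than $k$ unqueried blocks. Hence
$$
E[h^2\mid\mathcal T]\ge E[h\mid\mathcal T]^2+\sum_{|X|=k,\ X\cap\mathcal J=\emptyset}\|f_X\|_2^2 .
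$$
Taking expectations gives
$$
\big\|E[h\mid\mathcal T]\big\|_2^2\le\sum_{|X|=k}\|f_X\|_2^2\,P(X\cap\mathcal J\ne\emptyset)\le k\delta\|h\|_2^2 .
$$
The output $O$ is $\mathcal T$-measurable, lies in $[0,1]$, and satisfies $E[O\mid I]=f$. Therefore
$$
\|h\|_2^2=E[hf]=E\big[O\,E[h\mid\mathcal T]\big]\le\sqrt{k\delta}\,\|h\|_2 ,
$$
so $\|h\|_2^2\le k\delta$. Since $T_\varepsilon f_X=(1-\varepsilon)^{|X|}f_X$,
$$
\operatorname{Var}(T_\varepsilon f)\le\delta\sum_{k\ge1}k(1-\varepsilon)^{2k}\le\delta/\varepsilon^2 .
$$

Finally, $T_\varepsilon$ is self-adjoint, so
$$
\operatorname{Cov}(f,g)=\operatorname{Cov}(T_\varepsilon f,g)+E[f(g-T_\varepsilon g)].
$$
By the variance bound and Lemma 1(ii), the right side is at most $\sqrt\delta/\varepsilon+8\sqrt\varepsilon$ in absolute value. Taking $1/\varepsilon=\lceil\delta^{-1/3}\rceil$ gives the bound $10\,\delta^{1/6}$. ∎
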